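# A SHORT PROOF OF THE FACTOR-CRITICALITY CRITERION FOR VARIANCE COLLAPSE IN NON-REVERSIBLE FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a reversible Markov generator with stationary measure $\pi$ on a finite connected graph $G$ with $n\ge2$ vertices. Perturb it to $L+\gamma D_\pi^{-1}J$, where $J$ is a circulation on $G$ and no sign constraint is placed on the perturbed rates. Eriksson proved that a single $J$ can send the worst-case asymptotic variance to zero as $|\gamma|\to\infty$ exactly when $G$ is factor-critical, and that otherwise the variance stays above an explicit spectral floor. We give a short, self-contained proof of the full theorem.

The original proof builds $J$ by a perturbative induction along an odd ear decomposition. We obtain it in one step. On a factor-critical graph, the kernel of a generic skew-symmetric matrix $A$ is spanned by a vector $x$ with no zero entry, and $J_{ij}=x_iA_{ij}x_j$ is the required circulation. All variance estimates come from testing the Poisson equation against one vector. They also recover Eriksson's description of the observables that no circulation improves.

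2020 *Mathematics Subject Classification.* Primary 60J27, 05C50; Secondary 05C70.

*Key words and phrases.* Asymptotic variance, circulation, factor-critical graph, Tutte matrix, diagonal scaling.

## 1. Introduction

A divergence-free perturbation of a reversible Markov process keeps its equilibrium and can only lower the variance of long-time averages [12, 8, 4]. On a finite state space, the size of the possible gain depends on the transition graph.

Let $G=(V,E)$ be a finite simple connected graph with $n\ge2$ vertices. Fix conductances $w_{ij}=w_{ji}$, positive on edges and zero elsewhere, and a positive probability vector $\pi$. Let $L$ be the generator with off-diagonal rates $w_{ij}/\pi_i$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $-L$. Write $D_x$ for the diagonal matrix with diagonal $x$. A skew-symmetric matrix is *supported on $G$* if its $(i,j)$ entry vanishes whenever $ij\notin E$. The circulations and the associated perturbations of $L$ are

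$$\mathcal Z_1(G):=\{J\in\mathbb R^{V\times V}: J^\top=-J,\ J\text{ is supported on }G,\ J\mathbf 1=0\},\qquad Q_J:=L+D_\pi^{-1}J. \tag{1}$$

Let $L^2_0(\pi)$ be the space of functions of $\pi$-mean zero. The asymptotic variance of $f\in L^2_0(\pi)$ and its worst-case value are

$$\sigma^2(f,Q_J):=2\langle f,(-Q_J)^{-1}f\rangle_\pi,\qquad V^*(Q_J):=\max_{f\in L_0^2(\pi),\ \|f\|_\pi=1}\sigma^2(f,Q_J), \tag{2}$$

with the inverse taken on $L^2_0(\pi)$. The matrix $Q_J$ is a Markov generator when $|J_{ij}|\le w_{ij}$ on every edge, and we then call $J$ *admissible*. As in [5], we use (2) for all circulations, admissible or not.

Eriksson [5] answered two questions in this setting:

1. *Global collapse:* On which graphs is there a $J$ with $V^*(Q_{\gamma J})\to0$ as $|\gamma|\to\infty$?
2. *Immunity:* Which observables have the same variance for every $J$?

The answer to the first is the main theorem of that paper [5, Theorem 4.2]: $G$ must be *factor-critical*, meaning that $G-i$ has a perfect matching for every vertex $i$, and this condition suffices. The difficult step is to find a circulation of rank $n-1$ on such a graph. The proof in [5], the only earlier one we know, invokes Lovász's ear theorem [9]. It then adds a small cycle flow for each ear, controlling the rank by a Schur complement and continuity of minors. In this way it maintains the constraint $J\mathbf 1=0$ throughout. We ignore the constraint at first and restore it at the end by a diagonal scaling.

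**Overview of Main Results.**

- **Variance Bounds from One Identity (Lemma 2.1).** Three choices of test vector in the Poisson equation give all the analysis we need. They replace the operator identity, Legendre duality and compactness argument of [5, Theorem 2.1].
- **The Immune Subspace (Theorem 3.1).** For completeness we derive the answer to the second question, [5, Theorem 3.1]. The main theorem does not depend on this section.
- **Factor-Criticality by Scaling (Proposition 4.1 and Theorem 4.2).** We prove every part of the main theorem of [5]. The circulation is constructed without ears, induction or a small parameter. Ears appear only because one of the five equivalent conditions mentions them, and we include the classical proof of that equivalence.

The theorems are Eriksson's, and the contribution here is the proof. Its ingredients have precedents. The link between skew-symmetric determinants and matchings is Tutte's [13]. Reading off the vertices missed by maximum matchings from a generic skew-symmetric matrix is familiar from Cheriyan [1] and Geelen [6]. Null vectors on factor-critical graphs are studied by Geiger, Knebel and Frey [7] and by Damle [2]. Weighting a matrix by its null vectors is also a known device; see [11] for circulations obtained from symmetric matrices. For diffusions, the role of the kernel of the perturbation at large drift is established in [4], and a parity obstruction appears in [14]. We have not seen the scaling applied to the present problem.

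## 2. Variance Bounds from the Poisson Equation

The Dirichlet form

$$\mathcal E(u,v):=\langle u,-Lv\rangle_\pi=\tfrac12\sum_{i,j}w_{ij}(u_i-u_j)(v_i-v_j)$$

is an inner product on $L^2_0(\pi)$, since $G$ is connected. For $J\in\mathcal Z_1(G)$ put $\Omega_J:=D_\pi^{-1}J$. We have $\langle u,\Omega_Jv\rangle_\pi=u^\top Jv$, so $\Omega_J$ is skew-adjoint. It annihilates $\mathbf 1$ and therefore preserves $L_0^2(\pi)$. Its kernel on that space is

$$K_J:=\ker J\cap L^2_0(\pi),\qquad \dim K_J=n-1-\operatorname{rank}J.$$

Since $\langle u,-Q_Ju\rangle_\pi=\mathcal E(u,u)$, the inverse in (2) exists.

**Lemma 2.1** (Three test vectors)**.** *Let $J\in\mathcal Z_1(G)$ and $f\in L_0^2(\pi)$.*

(a) Lower bound. *If $v\in K_J$, then $\sigma^2(f,Q_J)\,\mathcal E(v,v)\ge2\langle f,v\rangle_\pi^2$.*

(b) Upper bound. *If $f=\Omega_Jh$ with $h\in L_0^2(\pi)$, then $\sigma^2(f,Q_{\gamma J})\le2\gamma^{-2}\mathcal E(h,h)$ for all $\gamma\ne0$.*

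(c) Comparison. *We have $\sigma^2(f,Q_J)\le\sigma^2(f,L)$, with equality if and only if $(-L)^{-1}f\in K_J$.*

*Proof.* Let $u:=(-Q_J)^{-1}f$. Pairing $f=-Lu-\Omega_Ju$ with $v\in L_0^2(\pi)$ gives

$$\langle f,v\rangle_\pi=\mathcal E(u,v)+\langle u,\Omega_Jv\rangle_\pi. \tag{3}$$

In particular, $v=u$ gives $\tfrac12\sigma^2(f,Q_J)=\langle f,u\rangle_\pi=\mathcal E(u,u)$.

*Proof of (a).* The last term of (3) vanishes. Apply Cauchy–Schwarz to $\mathcal E(u,v)$.

*Proof of (b).* Take $v=h$. Since $\langle f,h\rangle_\pi=0$ by skew-adjointness, (3) reads $\mathcal E(u,u)=-\mathcal E(u,h)$. Cauchy–Schwarz gives $\mathcal E(u,u)\le\mathcal E(h,h)$, which is the case $\gamma=1$. For general $\gamma$, replace $(J,h)$ by $(\gamma J,h/\gamma)$.

*Proof of (c).* Let $u_0:=(-L)^{-1}f$. Then $\mathcal E(u_0,u)=\langle f,u\rangle_\pi=\mathcal E(u,u)$, so

$$\sigma^2(f,L)-\sigma^2(f,Q_J)=2\mathcal E(u_0-u,u_0-u)\ge0.$$

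Equality means $u=u_0$, which holds exactly when $\Omega_Ju_0=0$. □

## 3. The Vorticity-Immune Subspace

Set $\mathcal I(G):=\bigcap_{J\in\mathcal Z_1(G)}\ker J$. Let $c(G)$, $b_{\rm bridge}(G)$ and $b_{\rm bip}(G)$ count the components, the bridges, and the bipartite blocks with at least three vertices. The proof below shortens the cycle computation of [5] by passing to a function on edges. It uses three textbook facts [3, §§1.9 and 3.1]: unit flows around cycles span the circulations; two distinct edges share a block exactly when they share a cycle; and the blocks and cut-vertices of a connected graph form a tree.

**Theorem 3.1** (Immune potentials and observables; Eriksson)**.** *In (a) and (b), $G$ may be any finite simple graph.*

(a) Structure. *$\mathcal I(G)$ consists of the functions that are constant on each non-bipartite block and on each color class of each bipartite block.*

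(b) Dimension. *$\dim\mathcal I(G)=c(G)+b_{\rm bridge}(G)+b_{\rm bip}(G)$.*

(c) Variance. *Let $G$ be connected with $n\ge2$, and let $f\in L_0^2(\pi)$. If $p$ is the $\mathcal E$-orthogonal projection of $(-L)^{-1}f$ onto $\mathcal I(G)\cap L_0^2(\pi)$, then $\sigma^2(f,Q_J)\ge2\mathcal E(p,p)$ for every circulation $J$. If $f$ lies in $(-L)\mathcal I(G)$, a space of dimension $b_{\rm bridge}(G)+b_{\rm bip}(G)$, no circulation changes its variance. Otherwise some admissible circulation strictly lowers it. Thus every non-zero observable can be strictly improved, admissibly or at all, if and only if $b_{\rm bridge}(G)=b_{\rm bip}(G)=0$.*

*Proof. Proof of (a).* Given $v\in\mathbb R^V$, put $s(ij):=v_i+v_j$ on edges. If $J_C$ is the unit flow around a cycle $C$ that visits $i,j,k$ consecutively, then

$$(J_Cv)_j=v_k-v_i=s(jk)-s(ij).$$

So $J_Cv=0$ exactly when $s$ is constant on $C$. Hence $v\in\mathcal I(G)$ exactly when $s$ is constant on each block. Now $s\equiv2t$ on a block says that $v-t$ changes sign across each of its edges. This forces $v\equiv t$ if the block has an odd cycle. Otherwise it says that $v$ equals $t+a$ on one color class and $t-a$ on the other, for some $a$.

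*Proof of (b).* In each component, choose the value at one vertex. Then add the blocks one at a time, each meeting the part already treated in a single vertex. By (a), a bridge or a larger bipartite block adds one free parameter, and a non-bipartite block adds none.

*Proof of (c).* We have $\langle f,p\rangle_\pi=\mathcal E(p,p)$, so Lemma 2.1(a) with $v=p$ gives the lower bound. The dimension follows from (b) and $\ker L=\operatorname{span}(\mathbf 1)$. By Lemma 2.1(c), $J$ strictly lowers the variance exactly when $J(-L)^{-1}f\neq0$. Such a $J$ exists exactly when $f\notin(-L)\mathcal I(G)$, and a small non-zero multiple of it is admissible. □

## 4. Factor-Criticality and Global Collapse

The next proposition is the core of the argument.

**Proposition 4.1** (Circulations by diagonal scaling)**.** *A finite simple graph $G$ on $n\ge2$ vertices is factor-critical if and only if some $J\in\mathcal Z_1(G)$ has $\ker J=\operatorname{span}(\mathbf 1)$.*

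*Proof.* Write $A^{(i)}$ for the matrix $A$ with row and column $i$ removed.

Suppose $G$ is factor-critical, so that $n$ is odd. On the space of skew-symmetric matrices supported on $G$, each $\det A^{(i)}$ is a non-zero polynomial: it equals $1$ when $A$ has entries $\pm1$ on a perfect matching of $G-i$ and zeros elsewhere. Choose $A$ at which the product of these $n$ polynomials is non-zero.

Being skew-symmetric of odd order, $A$ has a null vector $x\ne0$. A null vector that vanishes at $i$ restricts to a null vector of the invertible matrix $A^{(i)}$, and so is zero. Hence $x$ has no zero entry and spans $\ker A$. The matrix

$$J:=D_xAD_x \tag{4}$$

is skew-symmetric and supported on $G$, and $\ker J=D_x^{-1}\ker A=\operatorname{span}(\mathbf 1)$. In particular, it is a circulation.

For the converse we follow [5] and [13]. Suppose $\ker J=\operatorname{span}(\mathbf 1)$. The rows of $J$ sum to zero, as do its columns, so removing row and column $i$ preserves the rank $n-1$. Thus $\det J^{(i)}\ne0$. In the permutation expansion of this determinant, permutations with a fixed point contribute zero. The other permutations with an odd cycle cancel in pairs, by reversing the odd cycle whose least vertex is smallest. So some permutation with only even cycles contributes a non-zero term. Alternate edges of its cycles form a perfect matching of $G-i$. □

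An *odd ear* of a subgraph $F$ is a path of odd length that meets $F$ only in its two ends, or an odd cycle that meets $F$ in one vertex. An *odd ear decomposition* builds $G$ from a single vertex by successively adding odd ears. As in [5], put

$$\rho_{\rm circ}(G):=\max_{J\in\mathcal Z_1(G)}\operatorname{rank}J,\qquad \nu_{\rm circ}(G):=n-1-\rho_{\rm circ}(G).$$

**Theorem 4.2** (Collapse criterion and variance floor; Eriksson)**.** *Let $(G,w,\pi)$ be as in Section 1, with $G$ connected and $n\ge2$.*

(a) Five equivalent conditions. *The following are equivalent:*

- (i) *some $J\in\mathcal Z_1(G)$ satisfies $V^*(Q_{\gamma J})\to0$ as $|\gamma|\to\infty$;*
- (ii) *some $J\in\mathcal Z_1(G)$ has kernel $\operatorname{span}(\mathbf 1)$;*
- (iii) *$\rho_{\rm circ}(G)=n-1$;*
- (iv) *$G$ is factor-critical;*
- (v) *$G$ has an odd ear decomposition.*

*When they hold, $V^*(Q_{\gamma J})=O(\gamma^{-2})$ for all $J$ outside a proper algebraic subset of $\mathcal Z_1(G)$.*

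(b) Variance floor. *If $G$ is not factor-critical, then $d:=\nu_{\rm circ}(G)\ge1$, and every $J\in\mathcal Z_1(G)$ satisfies*

$$V^*(Q_J)\ \ge\ \frac2{\lambda_{n+1-d}}\ \ge\ \frac2{\lambda_n}\ >\ 0. \tag{5}$$

*This applies in particular if $n$ is even, if $G$ is bipartite, or if $G$ has a bridge.*

(c) Even complete graphs. *Let $G=K_{2k}$, $k\ge2$, with uniform $\pi$ and unit off-diagonal rates. Then $\inf_J\sigma^2(f,Q_J)=0$ for each $f\in L_0^2(\pi)$, whereas $V^*(Q_J)=V^*(L)=1/k$ for each $J\in\mathcal Z_1(G)$.*

*Proof. Proof of (a).* We have (ii)⇔(iii) because $J\mathbf 1=0$, and (ii)⇔(iv) is Proposition 4.1.

*(i)⇔(ii):* If $K_J$ contains a unit vector $v$, then Lemma 2.1(a) with $f=v$ gives $V^*(Q_{\gamma J})\ge2/\mathcal E(v,v)$ for all $\gamma$. If instead $K_J=\{0\}$, then $\Omega_J$ is invertible on $L_0^2(\pi)$, and Lemma 2.1(b) with $h=\Omega_J^{-1}f$ gives

$$V^*(Q_{\gamma J})\le2\lambda_n\|\Omega_J^{-1}\|^2\,\gamma^{-2}.$$

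The determinant of $\Omega_J$ on $L_0^2(\pi)$ is a polynomial in $J$, and under (ii) it is not identically zero. This proves the generic rate as well.

The remaining equivalence is Lovász's theorem [9], and nothing else in the proof uses it. Here is the standard argument [10, §5.5].

*(v)⇒(iv):* A single vertex is factor-critical. Let $F$ be factor-critical, and add an ear $p_0,p_1,\dots,p_{2m+1}$. To miss a vertex $z$ of $F$, match $F-z$ and pair the inner vertices of the ear consecutively. To miss an inner vertex $p_l$, reverse the ear if necessary so that $l$ is even. Then match $F-p_0$, and pair each of $p_0,\dots,p_{l-1}$ and $p_{l+1},\dots,p_{2m}$ consecutively.

*(iv)⇒(v):* Fix a vertex $r$ and a perfect matching $M$ of $G-r$. We grow $F$ from $r$ so that no edge of $M$ has exactly one end in $F$. If $F$ is not spanning, take an edge $ab$ with $a\in V(F)$ and $b\notin V(F)$, and a perfect matching $N$ of $G-b$. The symmetric difference $M\triangle N$ contains an alternating path from $b$ to $r$ that starts with an edge of $M$. Stop this path at its first vertex in $F$. Its last edge is then not in $M$, so its length is even and $M$ pairs up its vertices outside $F$. Together with $ab$ it is an odd ear, and adding this ear preserves the condition on $M$. Once $F$ is spanning, add the remaining edges as ears of length one.

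*Proof of (b).* By (a), $d\ge1$. In the $(n-1)$-dimensional space $L_0^2(\pi)$, the subspace $K_J$ has dimension at least $d$. Orthonormal eigenfunctions for $\lambda_2,\dots,\lambda_{n+1-d}$ span a subspace of dimension $n-d$. The two subspaces therefore share a unit vector $v$. Lemma 2.1(a) with $f=v$ gives

$$V^*(Q_J)\ge\frac{2}{\mathcal E(v,v)}\ge\frac2{\lambda_{n+1-d}}.$$

As for the three examples, a factor-critical graph has odd order. It is not bipartite, since each color class would have to be larger than the other. It has no bridge $ab$, since a perfect matching of $G-a$ makes the side containing $a$ odd, while one of $G-b$ makes that side even.

*Proof of (c).* On $L_0^2(\pi)$ the operator $-L$ is multiplication by $2k$, so $V^*(L)=1/k$. Then (5) gives $V^*(Q_J)\ge1/k$, and Lemma 2.1(c) gives the reverse inequality.

Given $f$, choose $h\in L_0^2(\pi)$ with $h^\top f=0$ and $h^\top h=1$, which is possible because $2k-1\ge2$. Then

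$$J:=\tfrac1{2k}\,(fh^\top-hf^\top)$$

is a circulation on $K_{2k}$ with $\Omega_Jh=f$. By Lemma 2.1(b), $\sigma^2(f,Q_{\gamma J})\to0$. □

## 5. Open Questions

The scaling (4) can be applied to any null vector without zero entries. So, for every graph, $\rho_{\rm circ}(G)$ is the largest rank of a skew-symmetric matrix supported on $G$ that has such a null vector. On a factor-critical graph a generic matrix qualifies. On other graphs it need not, and our argument does not determine the rank. Eriksson's question [5, §7] of a combinatorial min-max formula for $\rho_{\rm circ}(G)$ is not settled here.
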